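# Hidden Convexity in Second Moment Polytopic Systems: Optimal Vertex Tests and LMI-Based Controller Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state feedback design for second moment polytopic (SMP) systems, whose random system matrices have an uncertain second moment. The vertices of the polytope are assumed to be positive semidefinite. The existing design method leads to quadratic matrix inequalities (QMIs), which have been treated as non-convex. We show that, for every $p\in[1,\infty]$, a weighted Schatten $p$-norm of the state's second moment gives sufficient conditions for stabilization that are jointly convex in the weight and a transformed gain. The QMIs for time-invariant uncertainty, written in the trace inner product and with a symmetric weight, are exactly the case $p=2$. Each condition is reproduced, within a factor $1+\varepsilon$ in the rate, by one explicit system of linear matrix inequalities (LMIs).

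We then prove that these conditions are the best of their kind. Among sufficient conditions that check the vertices separately after a common change of coordinates, and that are preserved by rotations and direct sums, they are precisely the maximal ones. Conditions with the same invariances that couple the vertices, but remain convex in the gain, improve the root-mean-square rate by at most a factor of two. In dimension $n$, the case $p=2$ can improve on the root-mean-square rates of both classical LMIs by the factor $n^{1/4}$.

## 1 Introduction

The matrices of a controlled system often fluctuate randomly, and the statistics of the fluctuations are seldom known exactly. A controller must then cope with randomness and uncertainty together. This study asks how well it can be designed by convex optimization.

Each difficulty is well understood on its own. Deterministic polytopes are handled by LMIs with a common Lyapunov matrix or a slack matrix [2, 3]. Systems with independent identically distributed (i.i.d.) matrices of known second moment admit exact Riccati and LMI conditions [2, 4]. LMIs have also been developed for random polytopes [5], estimated second moments [6], and Kronecker-product covariance recursions [7].

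Ito and Fujimoto [1] unified such models as SMP systems. They reduced mean-square (MS) stability to the stability of a deterministic expanded system, whose state is the second moment of the original state. A Lyapunov function that is quadratic in this expanded state leads to QMIs for controller design. They rewrote the QMIs as LMIs with a rank-one constraint and proposed an iterative relaxation, which is not guaranteed to find a solution when one exists.

Two questions arise. Is the non-convexity real? Are there still better conditions of the same kind? Our contributions are the following.

1. We introduce sufficient design conditions indexed by $p\in[1,\infty]$, for time-invariant (TI) and time-varying (TV) uncertainty, and prove that they are convex (Theorem 1). The endpoints are the classical Lyapunov and covariance LMIs.
2. We show that the TI QMIs, in the trace inner product and with a symmetric weight, are the case $p=2$ (Theorem 2). For each $p$, we give one LMI system with any prescribed accuracy and no rank constraint (Theorem 3).
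3. We prove a lossless small-gain theorem for random matrices under orthogonal interconnections (Theorem 4). It implies that our conditions are exactly the maximal vertex tests preserved by rotations and direct sums. It also limits what any convex criterion with these invariances can gain over them (Theorem 5).
4. We show that every exponent is needed, and determine the largest gap between two exponents for TV uncertainty (Theorem 6).

The tools come from matrix analysis. Convexity rests on Lieb's concavity theorem [8]. The square root of our TV gain is the norm of Pisier's interpolated row–column operator spaces [9], so its behavior under compressions and direct sums is known. Similarity to the unit ball of an operator space is studied in [10], and the computation of Schatten gains of a fixed map in [11]. Our LMIs use the Pusz–Woronowicz formula [12], which Junge [13] and Xu [14] used to split such norms into row and column parts. We discretize it by quadrature, as [15] does for the matrix logarithm. Theorem 2 is related to Ando's description of the numerical radius [16]. Theorem 4 is inspired by catalytic majorization [17], and its polynomial lemma is a one-variable form of a positivity criterion in [18]. To our knowledge, the convex design conditions for $1<p<\infty$ and their classification are new.

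Section 2 fixes notation and Section 3 states two problems. Section 4 solves them, Section 5 gives examples, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Notation

All matrices are real.

- $\mathbb S^n$: the symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. A star denotes the adjoint of an operator on $\mathbb S^n$.
- $\|X\|_p$: the Schatten $p$-norm. We write $s=1/p$, and set $\sigma^0=I$ for every $\sigma\succeq0$.
- $e_i$: a standard basis vector. $\rho(\cdot)$: the spectral radius.
- A *list* $C=(C_1,\dots,C_r)$ of $n\times n$ matrices represents the random matrix $\sum_j\xi_jC_j$, where the $\xi_j$ are independent standard normal variables. Two lists are *equivalent* if they have the same second moment $\sum_j\operatorname{vec}(C_j)\operatorname{vec}(C_j)^\top$.
- $\Phi_C(X)=\sum_jC_jXC_j^\top$: the expanded operator of $C$ on $\mathbb S^n$. A single matrix is a list of length one.
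- $UCV$ and $C\oplus C'$ are formed entry by entry, and $(C,C')$ denotes concatenation. Padding with zero matrices preserves equivalence. We call $(C,0)\oplus(0,C')$ the *independent direct sum*.

## 3 Target systems with problem settings

### 3.1 Second moment polytopic systems

Consider the feedback system
$$x_{t+1}=(A_t-B_tK)x_t,\qquad x_t\in\mathbb R^n,\quad K\in\mathbb R^{m\times n},\tag{1}$$
with deterministic $x_0$. Put $v_t=\operatorname{vec}[A_t,B_t]$.

**Assumption 1 (Second moment polytope).** There are known vertices $M^{(1)},\dots,M^{(N)}\succeq0$ and unknown parameters $\theta_t$ in the unit simplex. Given the whole parameter sequence, the $v_t$ are independent and
$$\mathrm E[v_tv_t^\top]\preceq\sum_{k=1}^N[\theta_t]_kM^{(k)}.\tag{2}$$
The system is TI if $\theta_t$ is constant, and TV if the sequence is arbitrary.

**Remark 1 (Relation to the original definition).** The definition in [1] uses equality and permits indefinite vertices. All its example classes satisfy (2), by convexity of $v\mapsto vv^\top$. For a deterministic or random polytope, take the second moments of its $d$ vertices. For uncertain mean and covariance, take $\mu^{(k)}\mu^{(k)\top}+\Sigma^{(k)}$. These $d$ matrices are among the $d^2$ vertices used in [1].

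**Definition 1 (Rate).** The rate $\gamma_{\rm TV}(K)$ is the infimum of all $\gamma>0$ for which $\mathrm E\|x_t\|^2\le\alpha\gamma^t\|x_0\|^2$ holds with one constant $\alpha$, for all $t$, $x_0$, parameter sequences, and admissible distributions. The rate $\gamma_{\rm TI}(K)$ is defined using constant parameters.

Exponential robust MS stability means that the rate is less than one. The root-mean-square rate is its square root.

Factor the vertices as
$$M^{(k)}=\sum_{j=1}^r\operatorname{vec}[A_j^{(k)},B_j^{(k)}]\operatorname{vec}[A_j^{(k)},B_j^{(k)}]^\top,\qquad r\le n(n+m).$$
For design variables $H\in\mathbb R^{n\times n}$ and $L\in\mathbb R^{m\times n}$, set
$$K=LH^{-1},\qquad G_j^{(k)}=A_j^{(k)}H-B_j^{(k)}L.$$
When $H\succ0$, the closed-loop vertices in the coordinates $H^{-1/2}x$ are the lists
$$C^{(k)}(H,L)=H^{-1/2}G^{(k)}H^{-1/2}.\tag{3}$$

### 3.2 Problem statements

The QMIs of [1, Theorem 7], in strict form, ask for $H$, $L$, and self-adjoint operators $Q^{(k)}$ on $\mathbb S^n$ such that
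$$\begin{bmatrix}\gamma^2Q^{(k)}&\Phi_{G^{(k)}}^*\\ \Phi_{G^{(k)}}&\Phi_H+\Phi_H^*-Q^{(k)}\end{bmatrix}\succ0,\qquad k=1,\dots,N.\tag{4}$$
For TV systems, the $Q^{(k)}$ must be identical.

We have made one normalization. Adjoints in (4) refer to the trace inner product, whereas [1] uses unweighted half vectorization. The normalization makes feasibility independent of the state coordinates. Proposition 1 shows that it also removes an artificial source of conservatism.

To compare all conditions that use a weight $H$ in this way, we make the following definition.

**Definition 2 (Design criteria).** A *design criterion* accepts or rejects finite families $(C^{(k)})_k$ of lists of a common matrix size. It is defined in all dimensions and has two properties.

- **(T1)** Acceptance is preserved by passing to equivalent lists and by a common orthogonal similarity.
- **(T2)** If $(C^{(k)})_k$ and $(D^{(l)})_l$ are accepted, then so is $(C^{(k)}\oplus D^{(l)})_{k,l}$.

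It *certifies* the rate $\gamma>0$ at $(H,L)$ if it accepts $(\gamma^{-1/2}C^{(k)}(H,L))_k$. It is

- *sound* for TV (resp. TI) systems if certifying $\gamma$ always implies $\gamma_{\rm TV}(K)\le\gamma$ (resp. $\gamma_{\rm TI}(K)\le\gamma$);
- a *vertex test* if it accepts a family exactly when it accepts each member separately;
- *convex in the gain* if, for every plant, the matrices $L$ for which it certifies the rate one at $(I,L)$ form a convex set.

Property (T1) says that only second moments matter and that the choice of a square root of $H$ is irrelevant. Property (T2) says that two accepted systems remain accepted when placed side by side. A vertex test need not be convex or even computable.

**Problem 1 (controller design).** Solve the QMIs (4) by convex optimization with guaranteed accuracy.

**Problem 2 (optimal criteria).** Find all maximal sound vertex tests, and design a gain with the best rate that any of them certifies.

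## 4 Proposed method

### 4.1 Overview

We measure the expanded state $X=\mathrm E[xx^\top]$ by $\|H^{-1/2}XH^{-1/2}\|_p$. Adding two design pairs $(H,L)$ amounts to taking a direct sum of two closed loops and compressing it. Neither operation increases the gains defined below, and this proves convexity (Section 4.2). An integral formula turns the convex conditions into LMIs (Section 4.3). Finally, if a test violates the condition for every exponent, we assemble an unstable system from lists that it accepts (Section 4.4).

### 4.2 Key idea: Schatten gains of expanded systems

**Definition 3 (Schatten gains).** For $\sigma,\tau\succeq0$, let
$$f_p(C;\sigma,\tau)=\operatorname{tr}\big(\tau^{1-s}\Phi_C(\sigma^s)\big).$$
The TV gain and the TI gain of $C$ are
$$g_p(C)=\max_{\operatorname{tr}\sigma=\operatorname{tr}\tau=1}f_p(C;\sigma,\tau),\qquad w_p(C)=\max_{\operatorname{tr}\sigma=1}f_p(C;\sigma,\sigma).$$

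**Lemma 1 (Properties of the gains).** Let $p,q\in[1,\infty]$.

1. $g_p(C)=\max\{\|\Phi_C(X)\|_p:X\succeq0,\ \|X\|_p\le1\}$.
2. $\rho(\Phi_C)\le w_p(C)\le g_p(C)\le2w_p(C)$.
3. If $\Delta=|1/p-1/q|>0$, then $g_q\le n^\Delta g_p$ and $w_q\le(1+\Delta)(1+n/\Delta)^\Delta w_p$.
4. If $V^\top V=I$, then $g_p(V^\top(C\oplus C')V)\le\max\{g_p(C),g_p(C')\}$. The same holds for $w_p$.

*Proof.* See Appendix A.

Write $g_p(H,L)$ and $w_p(H,L)$ for the maxima of the gains over the vertices (3).

**Theorem 1 (Hidden convexity).** Under Assumption 1, for every $p\in[1,\infty]$ and $H\succ0$,
$$\gamma_{\rm TV}(LH^{-1})\le g_p(H,L),\qquad\gamma_{\rm TI}(LH^{-1})\le w_p(H,L).$$
All strict and non-strict sublevel sets of $g_p(H,L)$ and $w_p(H,L)$ in $\{H\succ0\}$ are convex cones.

*Proof.* See Appendix B.

**Remark 2 (The classical LMIs).** At the endpoints the two gains coincide. The conditions $g_1(H,L)<\gamma$ and $g_\infty(H,L)<\gamma$ read, respectively,
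$$\sum_jG_j^{(k)\top}H^{-1}G_j^{(k)}\prec\gamma H,\qquad\sum_jG_j^{(k)}H^{-1}G_j^{(k)\top}\prec\gamma H\qquad\text{for all }k.\tag{5}$$
Schur complements give the usual Lyapunov and covariance LMIs.

### 4.3 Solutions to Problem 1: LMI-based controller design

**Theorem 2 (Convexity of the QMIs).** Let $\gamma>0$.

1. For $H\succ0$, there exist $Q^{(k)}$ satisfying (4) if and only if $w_2(H,L)<\gamma$. Hence the feasible pairs $(H,L)$ with $H\succ0$ form a convex cone.
2. For $H\succ0$, (4) holds with the identical choice $Q^{(k)}=\Phi_H$ if and only if $g_2(H,L)<\gamma$.
3. If (4) holds with any square $H$, then $H$ is invertible, $W=\pm(H+H^\top)/2$ is positive definite for one choice of sign, and $g_2(W,KW)<4\gamma$.

*Proof.* See Appendix C.

We next construct the LMIs. Fix $1<p<\infty$ and $\varepsilon\in(0,1]$, and define
$$\eta=\frac\varepsilon7,\qquad\delta=\frac{2\pi^2}{\ln(5/\eta)},\qquad J=\left\lceil\frac1\delta\Big(\ln n+\frac{\ln(1/\eta)}{\min\{s,1-s\}}\Big)\right\rceil,$$
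$$a=2(1-s)\eta n^{-s},\quad b=2s\eta n^{s-1},\quad c_i=\frac{\delta\sin(\pi s)}{\pi(1-\eta)}e^{si\delta},\quad d_i=c_ie^{-i\delta}.$$
Introduce variables $Z_{ij}^{(k)}\in\mathbb R^{n\times n}$ for $|i|\le J$ and $j\le r$. Form two block rows, each with $\ell=(2J+2)r$ blocks:
$$\mathbf R^{(k)}=\Big[\big(\sqrt a\,G_j^{(k)}\big)_j,\ \big(\sqrt{c_i}\,Z_{ij}^{(k)}\big)_{i,j}\Big],$$
$$\mathbf S^{(k)}=\Big[\big(\sqrt b\,G_j^{(k)\top}\big)_j,\ \big(\sqrt{d_i}\,(G_j^{(k)}-Z_{ij}^{(k)})^\top\big)_{i,j}\Big].$$
For symmetric $H$ and all $k$, consider
$$\begin{bmatrix}P^{(k)}&\mathbf R^{(k)}\\ \mathbf R^{(k)\top}&I_\ell\otimes H\end{bmatrix}\succ0,\qquad\begin{bmatrix}\gamma H-P^{(k)}&\mathbf S^{(k)}\\ \mathbf S^{(k)\top}&I_\ell\otimes H\end{bmatrix}\succ0.\tag{6}$$
We use two versions, both linear in all variables for fixed $\gamma$.

- **(C1)** The inequalities (6) hold for some $Z_{ij}^{(k)}$ and some $P^{(k)}\in\mathbb S^n$.
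- **(C2)** The inequalities (6) hold for some $Z_{ij}^{(k)}$, with $P^{(k)}=(1-s)\gamma H$.

**Theorem 3 (Controller design via LMIs).** For every $H\succ0$ and $L$,
$$(1+\varepsilon)w_p(H,L)<\gamma\ \Longrightarrow\ \text{(C1)}\ \Longrightarrow\ w_p(H,L)<\gamma,$$
$$(1+\varepsilon)g_p(H,L)<\gamma\ \Longrightarrow\ \text{(C2)}\ \Longrightarrow\ g_p(H,L)<\gamma.$$

*Proof.* See Appendix D.

**Remark 3 (Intuition for Theorem 3).** Each closed-loop matrix is split into two parts at each of $2J+1$ scales. One part is charged to the covariance inequality in (5), and the other to the Lyapunov inequality. For $p=2$ we have $J=O(\ln(2/\varepsilon)\ln(2n/\varepsilon))$. For example, $n=100$ and $\varepsilon=0.07$ give $J=5$.

Since $(H,L)\mapsto(-H,-L)$ preserves (4) and $K$, Theorems 2 and 3 give the following.

**Corollary 1 (Solutions to Problem 1).** Take $p=2$.

1. Every pair $(H,L)$ satisfying (C1) solves the TI QMIs (4) at the same rate.
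2. If (4) is feasible at $\gamma$ with symmetric $H$, then (C1) is feasible at $(1+\varepsilon)\gamma$ with the same gain.
3. If (4) is feasible at $\gamma$ with any $H$, then the TV condition (C2) is feasible at $4(1+\varepsilon)\gamma$ with the same gain.

We do not claim that (4) is convex for nonsymmetric $H$, or with a free identical $Q$. Those cases are covered by statement 3 only.

### 4.4 Solutions to Problem 2: Optimal design criteria

**Theorem 4 (Lossless small-gain theorem).** Let $\mathcal S$ be any nonempty set of lists, possibly of different sizes. Let $\mathcal S^\oplus$ consist of all finite independent direct sums of its members, with repetitions allowed.

1. There is one $p\in[1,\infty]$ with $g_p\le1$ on all of $\mathcal S$ if and only if $\rho(\Phi_{UD})\le1$ for every $D\in\mathcal S^\oplus$ and every orthogonal $U$.
2. There is one $p\in[1,\infty]$ with $w_p\le1$ on all of $\mathcal S$ if and only if
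$$\rho\Big(\frac1N\sum_{k=1}^N\Phi_{U_kDU_k^\top}\Big)\le1$$
for every $D\in\mathcal S^\oplus$ and every finite family of orthogonal matrices $U_k$.

*Proof.* See Appendix E.

**Remark 4 (Contribution of Theorem 4).** Statement 1 decides when no lossless network of given random blocks has exponential MS growth. For deterministic blocks, it is the usual condition that each block be a contraction. For random blocks, contraction in mean square ($p=1$) is not necessary. What is necessary and sufficient is that all blocks contract the same Schatten norm.

**Theorem 5 (Classification of design criteria).**

1. A vertex test is sound for TV systems if and only if there is one $p\in[1,\infty]$ such that every accepted list satisfies $g_p\le1$.
2. A vertex test is sound for TI systems if and only if there is one $p\in[1,\infty]$ such that every accepted list satisfies $w_p\le1$.
3. Suppose a design criterion is convex in the gain and sound for TI systems. Then there is one $p$ such that every member of every accepted family satisfies $g_p\le4$.

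The maximal sound vertex tests are exactly $\{g_p\le1\}$ for TV systems and $\{w_p\le1\}$ for TI systems. Different exponents give different tests.

*Proof.* See Appendix F.

**Remark 5 (Contribution of Theorem 5).** Statements 1 and 2 do not assume convexity, yet every maximal vertex test turns out to be convex. Statement 3 allows arbitrary auxiliary variables shared between the vertices, and it also covers criteria sound for TV systems. Such criteria improve the root-mean-square rate by at most a factor of two.

**Corollary 2 (Solutions to Problem 2).** For a given plant and $\varepsilon\in(0,1]$, there are $O(\varepsilon^{-1}\ln(2n/\varepsilon))$ explicit LMI systems, each of size polynomial in $n,m,N,1/\varepsilon$, with the following property. If any sound vertex test certifies the rate $\gamma$, then one of these systems is feasible at $(1+\varepsilon)\gamma$, and each of its solutions gives a gain with at most that rate. This holds separately for TI and TV systems.

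*Proof.* Choose a uniform grid of values of $s\in[0,1]$ fine enough that the factors in Lemma 1(3) are at most $1+\varepsilon/3$. The stated number of points suffices. Use (5) at the endpoints, and Theorem 3 with accuracy $\varepsilon/3$ elsewhere. Since $(1+\varepsilon/3)^2<1+\varepsilon$, the claim follows from Theorems 1 and 5. ∎

## 5 Demonstration with analytical examples

### 5.1 Necessity of all exponents

Fix $p$, and let $m=n\ge2$, $B_t=I$, and $A_t=\bar A+\Xi_t$ with $\bar A$ known. The noise $\Xi_t$ has zero mean, and its covariance lies in a polytope with $2n$ vertices. These are represented by the lists
$$E^{(i)}=\big(n^{-s/2}e_je_i^\top\big)_{j=1}^n,\qquad F^{(i)}=\big(n^{(s-1)/2}e_ie_j^\top\big)_{j=1}^n,\qquad i=1,\dots,n.\tag{7}$$
At a vertex, one state component either drives all components or is driven by all of them, through uncorrelated random gains. This plant has known mean and uncertain covariance, as in [1, Example 1].

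**Theorem 6 (Sharp gaps).** For this plant, $\min_K\gamma_{\rm TV}(K)=1$. For every $q\in[1,\infty]$,
$$\min_{H\succ0,\,L}g_q(H,L)=n^{|1/p-1/q|},\qquad\inf_{H\succ0,\,L}w_q(H,L)\ge\tfrac12n^{|1/p-1/q|}.$$

*Proof.* See Appendix G.

Thus the exponent $p$ is exact for this plant, and every other exponent loses the largest factor allowed by Lemma 1(3). Take $p=2$ and multiply the noise variances by $n^{-1/4}$. Then (C2) certifies every rate above $(1+\varepsilon)n^{-1/4}$. Neither classical LMI certifies a rate below $n^{1/4}$.

### 5.2 Randomness alone and uncertainty alone

**Proposition 1 (Degenerate cases).**

1. If $N=1$, then for every $K$ and $p$, the infima of $g_p(H,KH)$ and $w_p(H,KH)$ over $H\succ0$ both equal the true rate. In particular, (4) is lossless for i.i.d. systems.
2. If every vertex is deterministic, so that $r=1$, then $g_p(H,L)=\max_k\|C_1^{(k)}\|_\infty^2$ for every $p$.
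3. With unweighted half vectorization, the QMIs at $\gamma=1$ are infeasible for $B=0$ and the nilpotent matrix $A=c\begin{bmatrix}1&-1\\1&-1\end{bmatrix}$ when $c$ is large.

*Proof.* See Appendix H.

The TV conditions therefore differ from one another only when uncertainty and randomness are both present. Statement 2 also shows their limitation. For deterministic vertices they reduce to quadratic stability, so they are not necessary for the stability of an individual plant.

## 6 Conclusion

For SMP systems with positive semidefinite vertices, weighted Schatten norms of the expanded state give a one-parameter family of convex design conditions. The family contains both classical LMIs and, after normalization and with a symmetric weight, the TI QMIs of [1]. Each member can be solved to any accuracy by one LMI system.

These conditions are exactly the maximal sound vertex tests. A criterion that improves on all of them by more than a factor of two in the root-mean-square rate must give up convexity in the gain or leave the framework of Definition 2. Extensions to performance criteria and output feedback remain to be studied.

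## Appendix A: Proof of Lemma 1

We use two published results throughout.

- *Lieb's theorem* [8]. For any matrix $C_j$ and $s\in[0,1]$, the function $\operatorname{tr}(\tau^{1-s}C_j\sigma^sC_j^\top)$ is jointly concave in $\sigma,\tau\succeq0$.
- *The Perron–Frobenius theorem for cones* [19, Chapter 1]. An operator $\Phi$ preserving the positive semidefinite cone has an eigenvector $X\succeq0$ with eigenvalue $\rho(\Phi)$.

By iteration, $\Phi(X)\succeq\lambda X$ with $0\ne X\succeq0$ and $\lambda\ge0$ implies $\rho(\Phi)\ge\lambda$.

Statement 1 is the duality of Schatten norms on the positive cone. Homogeneity and the weighted arithmetic–geometric mean inequality also give, for all $\sigma,\tau\succeq0$,
$$f_p(C;\sigma,\tau)\le g_p(C)\big(s\operatorname{tr}\sigma+(1-s)\operatorname{tr}\tau\big),\qquad f_p(C;\sigma,\sigma)\le w_p(C)\operatorname{tr}\sigma.\tag{8}$$

For statement 2 with $p<\infty$, take a Perron eigenvector $X$ of $\Phi_C$ and put $\sigma=X^p/\operatorname{tr}X^p$. For $p=\infty$, let $\sigma$ be a Perron eigenvector of $\Phi_C^*$ with unit trace. In both cases $f_p(C;\sigma,\sigma)=\rho(\Phi_C)$. The inequality $w_p\le g_p$ is immediate. For $\omega=(\sigma+\tau)/2$, operator monotonicity of powers gives $\omega^s\succeq2^{-s}\sigma^s$ and $\omega^{1-s}\succeq2^{s-1}\tau^{1-s}$. Hence $f_p(C;\omega,\omega)\ge f_p(C;\sigma,\tau)/2$.

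The first bound in statement 3 follows from statement 1 and the comparison of Schatten norms. For the second, let $\operatorname{tr}\sigma=1$ and $\omega=\sigma+(\Delta/n)I$. Its trace is $1+\Delta$, and its eigenvalues $x_i$ have ratios at most $1+n/\Delta$. In its eigenbasis,
$$f_q(C;\omega,\omega)=\sum_{i,l,j}[C_j]_{il}^2\,x_i^{1-1/q}x_l^{1/q}.$$
Therefore $f_q(C;\sigma,\sigma)\le f_q(C;\omega,\omega)\le(1+n/\Delta)^\Delta f_p(C;\omega,\omega)$, and (8) applies.

For statement 4, put $D=C\oplus C'$. Since $V\sigma^sV^\top\preceq(V\sigma V^\top)^s$, with equality when $s>0$, we have
$$f_p(V^\top DV;\sigma,\tau)\le f_p(D;V\sigma V^\top,V\tau V^\top).$$
It remains to bound the gains of $D$. The matrix $T=I\oplus(-I)$ commutes with every $D_j$. Thus $f_p(D;\cdot,\cdot)$ takes the same value at $(\sigma,\tau)$ and $(T\sigma T,T\tau T)$. Averaging these pairs deletes the off-diagonal blocks. By Lieb's theorem,
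$$f_p(D;\sigma,\tau)\le f_p(C;\sigma_{11},\tau_{11})+f_p(C';\sigma_{22},\tau_{22}).$$
Applying (8) to both terms proves both assertions. ∎

## Appendix B: Proof of Theorem 1

For vectors $y,z$, we have $y^\top[A_t,B_t]z=(z\otimes y)^\top v_t$. Hence (2) and independence imply that $X_t=H^{-1/2}\mathrm E[x_tx_t^\top]H^{-1/2}$ satisfies
$$X_{t+1}\preceq\Phi_{\theta_t}(X_t),\qquad\Phi_\theta:=\sum_k[\theta]_k\Phi_{C^{(k)}(H,L)}.$$
Lemma 1(1) gives $\|X_{t+1}\|_p\le g_p(H,L)\|X_t\|_p$, which proves the TV bound.

The gain $w_p$ is a maximum of functions linear in the expanded operator. Lemma 1(2) therefore gives $\rho(\Phi_\theta)\le w_p(H,L)$ for all $\theta$. For $\gamma>w_p(H,L)$, compactness bounds the resolvents of all $\Phi_\theta$ uniformly on the circle $|z|=\gamma$. Cauchy's formula yields $\|\Phi_\theta^t\|\le\alpha\gamma^t$ uniformly in $\theta$. This proves the TI bound.

For convexity, let $H=H_1+H_2$ and $L=L_1+L_2$ with $H_1,H_2\succ0$. The matrix
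$$V=\begin{bmatrix}H_1^{1/2}\\H_2^{1/2}\end{bmatrix}H^{-1/2}$$
satisfies $V^\top V=I$. Since $G^{(k)}$ is linear in $(H,L)$,
$$C^{(k)}(H,L)=V^\top\big(C^{(k)}(H_1,L_1)\oplus C^{(k)}(H_2,L_2)\big)V.$$
By Lemma 1(4), every sublevel set is closed under addition. It is also closed under positive scaling, which leaves (3) unchanged. ∎

## Appendix C: Proof of Theorem 2

Fix a vertex, let $H\succ0$, and put $C=\gamma^{-1/2}C^{(k)}(H,L)$ and $\Phi=\Phi_C$. Apply the congruence $\Phi_{H^{-1/2}}$ to both blocks of (4), and divide the first block row and column by $\gamma$. After renaming $Q$, the inequality becomes
$$\langle Y,QY\rangle-2\langle Y',\Phi Y\rangle+2\|Y'\|_2^2-\langle Y',QY'\rangle>0\quad\text{for }(Y,Y')\ne0.\tag{9}$$
The sign of the cross term is immaterial. Splitting $Y$ and $Y'$ into positive and negative parts gives
$$|\langle Y',\Phi Y\rangle|\le\langle|Y'|,\Phi|Y|\rangle=f_2(C;Y^2,Y'^2).\tag{10}$$
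Thus $g_2(C)$ is the operator norm of $\Phi$. The choice $Q^{(k)}=\Phi_H$ corresponds to $Q=\mathrm{id}$, which proves statement 2.

Taking $Y'=Y\succeq0$ in (9) gives $w_2(C)<1$. Conversely, suppose $w_2(C)=1-\kappa$ with $\kappa>0$. The function $f_2$ is concave and homogeneous of degree one, so it is superadditive. Let $(Y_t)_{t\ge0}$ be finitely supported and put $\omega=\sum_tY_t^2$. Using (10) and adding the zero term $f_2(C;0,Y_0^2)$, we obtain
$$\sum_t\langle Y_{t+1},\Phi Y_t\rangle\le f_2(C;\omega,\omega)\le(1-\kappa)\sum_t\|Y_t\|_2^2.$$
Consequently,
$$\Psi(Y)=\inf_{Y_0=Y}\sum_t\Big(2(1-\kappa)\|Y_t\|_2^2-2\langle Y_{t+1},\Phi Y_t\rangle\Big)$$
is a partial infimum of a nonnegative quadratic form. It is therefore a nonnegative quadratic form itself, and it satisfies
$$\Psi(Y)\le2(1-\kappa)\|Y\|_2^2-2\langle Y',\Phi Y\rangle+\Psi(Y').$$
Define $\langle Y,QY\rangle=(2-\kappa)\|Y\|_2^2-\Psi(Y)$. The left side of (9) is then at least $\kappa(\|Y\|_2^2+\|Y'\|_2^2)$. This proves statement 1.

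For statement 3, (4) implies $0\prec Q^{(k)}\prec\Phi_H+\Phi_H^*$. Testing on $yy^\top$ gives $(y^\top Hy)^2>0$ for $y\ne0$. Thus $H$ is invertible, and after a sign change $W=(H+H^\top)/2\succ0$.

The congruence $\Phi_{W^{-1/2}}$ replaces $H$ by $I+\Omega$, with $\Omega$ skew-symmetric. It replaces $G^{(k)}$ by $D(I+\Omega)$, where $D=C^{(k)}(W,KW)$. Moreover,
$$\Phi_{I+\Omega}+\Phi_{I+\Omega}^*=2(\mathrm{id}+\Phi_\Omega)\succ0.$$
If $\Omega\ne0$, choose orthonormal $y,z$ with $\Omega y=\|\Omega\|_\infty z$ and $\Omega z=-\|\Omega\|_\infty y$. Then $yy^\top-zz^\top$ is an eigenvector of $\Phi_\Omega$ with eigenvalue $-\|\Omega\|_\infty^2$. Hence $\|\Omega\|_\infty<1$.

The two diagonal blocks of the transformed QMI therefore have norms below $4\gamma^2$ and $4$. It follows that $\|\Phi_D\Phi_{I+\Omega}\|<4\gamma$. Since $\|(I+\Omega)^{-1}\|_\infty\le1$, we conclude that $g_2(D)<4\gamma$. ∎

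## Appendix D: Proof of Theorem 3

**Step 1: A scalar approximation.** For $x,y\ge0$, define
$$h(x,y)=ax+by+\sum_{|i|\le J}c_i\frac{xy}{e^{i\delta}x+y},$$
with $h(0,0)=0$. We claim that
$$x^{1-s}y^s\le h(x,y)\le(1+3\eta)x^{1-s}y^s+ax+by.\tag{11}$$
By continuity, we may assume $x,y>0$.

Let $\varphi(u)=\frac{\sin\pi s}{\pi}\frac{e^{su}}{1+e^u}$. This is a Schwartz function. Euler's beta integral gives
$$\hat\varphi(\xi)=\frac{\sin\pi s}{\sin\pi(s-\mathrm i\xi)},\qquad\hat\varphi(0)=1,\qquad|\hat\varphi(\xi)|\le\frac1{\sinh\pi|\xi|}.$$
Put $\zeta=e^{-2\pi^2/\delta}=\eta/5\le1/35$. By Poisson summation, for every $u$,
$$\Big|\delta\sum_{i\in\mathbb Z}\varphi(u+i\delta)-1\Big|\le\sum_{l\ge1}\frac{4\zeta^l}{1-\zeta^{2l}}\le\frac{4\zeta}{(1-\zeta)(1-\zeta^2)}\le\eta.$$
Take $u=\ln(x/y)$ and multiply by $x^{1-s}y^s/(1-\eta)$. This gives
$$x^{1-s}y^s\le\sum_{i\in\mathbb Z}c_i\frac{xy}{e^{i\delta}x+y}\le(1+3\eta)x^{1-s}y^s,$$
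and the upper bound in (11) follows.

The terms with $i<-J$ sum to at most
$$x\sum_{i<-J}c_i\le\frac{\sin\pi s}{\pi s(1-\eta)}e^{-sJ\delta}x\le ax.$$
Here we used $\sin\pi s\le4s(1-s)$ and $e^{-sJ\delta}\le\eta n^{-s}$. Likewise, the terms with $i>J$ sum to at most $y\sum_{i>J}d_i\le by$. This proves the lower bound.

**Step 2: Eliminating the auxiliary variables.** Fix a vertex. Write $C=C^{(k)}(H,L)$ and $X_{ij}=H^{-1/2}Z_{ij}^{(k)}H^{-1/2}$, and put
$$R(X)=a\sum_jC_jC_j^\top+\sum_{i,j}c_iX_{ij}X_{ij}^\top,$$
$$S(X)=b\sum_jC_j^\top C_j+\sum_{i,j}d_i(C_j-X_{ij})^\top(C_j-X_{ij}).$$
By Schur complements, (C1) asks for $R(X)+S(X)\prec\gamma I$. Condition (C2) asks for $R(X)\prec(1-s)\gamma I$ and $S(X)\prec s\gamma I$.

Let $\tau,\sigma\succeq0$ have eigenvalues $x_\mu,y_\nu$. Express all matrices in the eigenbasis of $\tau$ on the left and that of $\sigma$ on the right. Since
$$\min_z\big(c_ixz^2+d_iy(t-z)^2\big)=c_i\frac{xy}{e^{i\delta}x+y}t^2,$$
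entrywise minimization gives
$$\Theta(\sigma,\tau):=\min_X\big(\langle\tau,R(X)\rangle+\langle\sigma,S(X)\rangle\big)=\sum_{j,\mu,\nu}h(x_\mu,y_\nu)[C_j]_{\mu\nu}^2.$$
Lemma 1(3) gives $g_\infty\le n^sg_p$ and $g_1\le n^{1-s}g_p$. Together with (11), these imply
$$f_p(C;\sigma,\tau)\le\Theta(\sigma,\tau)\le(1+3\eta)f_p(C;\sigma,\tau)+2\eta g_p(C)\big(s\operatorname{tr}\sigma+(1-s)\operatorname{tr}\tau\big).\tag{12}$$
The left inequality shows that (C1) implies $w_p(C)<\gamma$, and that (C2) implies $g_p(C)<\gamma$.

**Step 3: Separation.** Both $R$ and $S$ are convex in the semidefinite order. Hence
$$\{(R',S'):R'\succ R(X),\ S'\succ S(X)\text{ for some }X\}$$
is open, convex, and upward closed. If (C2) fails at this vertex, the set does not contain $((1-s)\gamma I,s\gamma I)$. Separation gives $\sigma,\tau\succeq0$, not both zero, with
$$\Theta(\sigma,\tau)\ge\gamma\big(s\operatorname{tr}\sigma+(1-s)\operatorname{tr}\tau\big).$$
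By (8) and (12), $\gamma\le(1+5\eta)g_p(C)$.

If (C1) fails, the same argument for $R+S$ gives $0\ne\sigma\succeq0$ with $\Theta(\sigma,\sigma)\ge\gamma\operatorname{tr}\sigma$. Using $g_p\le2w_p$ in (12), we obtain $\gamma\le(1+7\eta)w_p(C)$. Since $7\eta=\varepsilon$, the remaining implications follow. ∎

## Appendix E: Proof of Theorem 4

Let $\Lambda=\{2^t:t\in\mathbb Q\}$, which is dense in $(0,\infty)$. A *power sum* is a function $F(p)=\sum_{v\in\Lambda}F_vv^p$ of $p\in\mathbb R$ with finitely many nonzero real coefficients.

**Lemma 2 (Positive combinations).** Let $\mathcal F$ be a set of power sums closed under addition and under multiplication by $c^p$ for $c\in\Lambda$. Suppose that

- (a) for each $p\in[1,\infty)$, some member is positive at $p$;
- (b) some member is positive for all large $p$;
- (c) some member is positive on $(-\infty,1]$.

Then some member has only nonnegative coefficients.

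*Proof.* By compactness, choose finitely many nonzero members $F_i$, including those in (b) and (c), such that one of them is positive at each real $p$. For a suitable positive integer $T$, all are Laurent polynomials in $z=2^{p/T}$. The set $\mathcal F$ is closed under multiplication by nonzero Laurent polynomials with nonnegative integer coefficients.

Multiply by powers of $z$ and $1+z$ so that all $F_i$ become polynomials of the same degree $d$ with nonzero constant terms. Put $\tilde F_i(x,y)=y^dF_i(x/y)$. At each point of the segment $x+y=1$, $x,y\ge0$, some $\tilde F_i$ is positive. The endpoints are covered by (b) and (c). Thus $\sum_i\max\{\tilde F_i,0\}\tilde F_i>0$ on the segment.

Approximate the functions $\max\{\tilde F_i,0\}$ uniformly by Bernstein forms of a common degree. Perturb their coefficients to positive rationals and clear denominators. This gives forms $m_i$ with positive integer coefficients such that $\sum_im_i\tilde F_i>0$ on the segment.

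Pólya's theorem [20, Theorem 56] states that a form positive on this segment has positive coefficients after multiplication by a sufficiently high power of $x+y$. Setting $(x,y)=(z,1)$ gives the required member. ∎

In both statements of Theorem 4, the existence of $p$ implies the spectral condition by Lemma 1(2) and (4). Here we use that $g_p(UD)=g_p(D)$, and that $w_p$ is convex in the expanded operator and invariant under orthogonal similarity. We prove the converses by contraposition.

**Statement 1.** Suppose that for each $p\in[1,\infty]$ some member of $\mathcal S$ has $g_p>1$.

Consider $D\in\mathcal S^\oplus$ and $0\ne X\succeq0$ whose nonzero eigenvalues $v_i$ lie in $\Lambda$. Select some positive eigenvalues of $\Phi_D(X)$, counted with multiplicity, and choose a number $u_l\in\Lambda$ strictly below each. Let $\mathcal F$ consist of all resulting sums
$$F(p)=\sum_lu_l^p-\sum_iv_i^p.$$
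Direct sums and scaling of $X$ give the closure properties in Lemma 2. We check its three conditions.

- (a) By Lemma 1(1) and density, $\|\Phi_D(X)\|_p>\|X\|_p$ for some admissible $D$ and $X$. Select all positive eigenvalues and take the $u_l$ close to them.
- (b) Take $D$ with $g_\infty(D)>1$, $X=I$, and one number $u_1>1$.
- (c) Take $D$ with $g_1(D)>1$. There is a unit vector $x$ with $\operatorname{tr}\Phi_D(xx^\top)>1$. If this matrix has an eigenvalue $\lambda>1$, an orthogonal $U$ gives $\Phi_{UD}(xx^\top)\succeq\lambda xx^\top$, and we are done. Otherwise choose $u_l<1$ with $\sum_lu_l>1$. Then $\sum_lu_l^p>1$ for all $p\le1$.

Lemma 2 now provides $D$ and $X$ for which each value occurs at least as often among the $u_l$ as among the $v_i$. We can therefore match the nonzero eigenvalues of $X$ injectively with strictly larger eigenvalues of $\Phi_D(X)$. Let $U$ send the matched eigenvectors to those of $X$. Then $\Phi_{UD}(X)\succeq\lambda X$ for some $\lambda>1$.

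**Statement 2.** Suppose that for each $p$ some member of $\mathcal S$ has $w_p>1$.

Let $D$ be orthogonally similar to a member of $\mathcal S^\oplus$, and let $X=\operatorname{diag}(v_i)$ with $v_i\in\Lambda$. Let $\mathcal F$ consist of all sums
$$F(p)=\sum_i\kappa_iv_i^p,\qquad\text{where}\quad\kappa_i<\frac{[\Phi_D(X)]_{ii}}{v_i}-1.\tag{13}$$
The closure properties hold as before.

- (a) Take $D$ with $w_p(D)>1$. Diagonalize a maximizing $\sigma$ and approximate $\sigma^{1/p}$ by an admissible $X$. Then $\sum_iv_i^{p-1}[\Phi_D(X)]_{ii}>\sum_iv_i^p$. Choose the $\kappa_i$ close to their bounds.
- (b) Take $D$ with $w_\infty(D)>1$, rotated so that $[\Phi_D(I)]_{11}>1$. Let $v=(1,c,\dots,c)$ with $c<1$ close to one. We can choose $\kappa_1>0$, and $F(p)\to\kappa_1$ as $p\to\infty$.
- (c) Take $D$ with $w_1(D)>1$, rotated so that the numbers $u_i=[\Phi_D(e_1e_1^\top)]_{ii}$ have sum greater than one. If $u_1>1$, average $\Phi_{UDU^\top}$ over the diagonal sign matrices $U$. The average maps $e_1e_1^\top$ to a matrix dominating $u_1e_1e_1^\top$, and we are done. Otherwise let $v=(1,c,\dots,c)$, $\kappa_1=u_1-1-c<0$, and $\kappa_i=u_i/c-2$ for $i>1$. These choices satisfy (13), and
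$$F(p)=\kappa_1+c^{p-1}\sum_{i>1}(u_i-2c).$$
For small $c<1$ we have $F(1)>0$. The last sum is then positive, so $F>0$ on $(-\infty,1]$.

Lemma 2 provides $D$ and $X$ with $\sum_{i:v_i=v}\kappa_i\ge0$ for every eigenvalue $v$ of $X$. By (13), the average of $[\Phi_D(X)]_{ii}$ over these indices exceeds $v$.

Let $\bar\Phi$ be the average of $\Phi_{UDU^\top}$ over all signed permutation matrices $U$ commuting with $X$. Then $\bar\Phi(X)$ is diagonal, and its entries are exactly these averages. Thus $\bar\Phi(X)\succ X$ and $\rho(\bar\Phi)>1$. The orthogonal similarity in the choice of $D$ can be absorbed into the matrices $U$. ∎

## Appendix F: Proof of Theorem 5

Lemma 1(4) and Theorem 1 show that $\{g_p\le1\}$ and $\{w_p\le1\}$ are sound vertex tests for TV and TI systems, respectively. Any vertex test contained in one of them is therefore sound too. For the converses, note that every family of lists arises from a Gaussian plant with $B_t=0$ and $(H,L)=(I,0)$.

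**Statements 1 and 2.** Let $\mathcal S$ be the set of accepted lists, which we may assume nonempty. It is closed under orthogonal similarities and independent direct sums.

If the test is sound for TI systems, then each average in Theorem 4(2) is the barycenter of an accepted polytope. Its spectral radius is at most one. This proves statement 2.

Suppose the test is sound for TV systems but no exponent works. Theorem 4(1) gives $D\in\mathcal S$ and an orthogonal $U$ with $\rho(\Phi_{UD})>1$. Orthogonal matrices of finite order are dense, so we may assume $U^N=I$. The vertices $U^{-k}DU^k$, $0\le k<N$, are accepted. Visit them cyclically. In the coordinates $y_t=U^tx_t$, the system is i.i.d. with list $UD$. Its rate exceeds one, a contradiction.

**Statement 3.** First, the midpoint of two accepted families with matching sizes and indices is accepted. Indeed, for families $C$ and $C'$, consider the plant with $A_j^{(k)}=C_j^{(k)}$ and $B_j^{(k)}=C_j^{(k)}-C_j'^{(k)}$. The gains $L=0$ and $L=I$ are accepted, and hence so is $L=I/2$.

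Let $\mathcal S$ consist of all members of accepted families. It is closed under independent direct sums, and soundness gives $\rho(\Phi_D)\le1$ on $\mathcal S$. Take $D\in\mathcal S$ and an orthogonal $U$. Let $X\succeq0$ be a Perron eigenvector of $\Phi_{UD}$ with eigenvalue $\lambda$.

The list $-D$ is equivalent to $D$. By (T1) and (T2), some accepted family contains $D\oplus(-D)$, which is orthogonally similar to $\begin{bmatrix}0&D\\D&0\end{bmatrix}$. Apply the further similarities $U\oplus I$ and $I\oplus U$. We obtain two accepted families containing, at the same index,
$$E=\begin{bmatrix}0&UD\\DU^\top&0\end{bmatrix},\qquad E'=\begin{bmatrix}0&DU^\top\\UD&0\end{bmatrix}.$$
Pad the lists of the first family with zeros at the end, and those of the second at the beginning. Their midpoint contains $\frac12(E,E')$, whose expanded operator satisfies
$$\tfrac14(\Phi_E+\Phi_{E'})(X\oplus X)\succeq\tfrac\lambda4(X\oplus X).$$
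Hence $\lambda\le4$. Theorem 4(1), applied to $\{D/2:D\in\mathcal S\}$, proves statement 3.

**Maximality.** For $q\ne p$ and large $n$, the calculation in Appendix G shows that one of the lists (7) has $w_p\le g_p=1$ and $g_q\ge w_q>1$. Thus the tests for different exponents are incomparable. Statements 1 and 2 now show that they are exactly the maximal ones. ∎

## Appendix G: Proof of Theorem 6

The expanded operators of (7) are
$$\Phi_{E^{(i)}}(X)=n^{-s}X_{ii}I,\qquad\Phi_{F^{(i)}}(X)=n^{s-1}\operatorname{tr}(X)\,e_ie_i^\top.$$
Lemma 1(1) gives $g_q(E^{(i)})=n^{1/q-s}$ and $g_q(F^{(i)})=n^{s-1/q}$. Therefore $g_q(I,\bar A)=n^{|s-1/q|}$.

For any $(H,L)$, deleting the contribution of the mean $\bar A-K$ cannot increase the gains. The remaining family is invariant, up to equivalence, under signed permutations $\Pi$. Thus $H$ and $\Pi H\Pi^\top$ give it the same maximal gain. By Theorem 1, summing over all $\Pi$ does not increase this value. The sum is a multiple of $I$, so the value at $(I,\bar A)$ is optimal. The bound for $w_q$ follows from Lemma 1(2).

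Taking $q=p$ gives $\gamma_{\rm TV}(\bar A)\le1$. Conversely, $\Phi_{F^{(1)}}\Phi_{E^{(1)}}$ fixes $e_1e_1^\top$, and the mean adds only positive semidefinite terms. Alternating between these two vertices shows that $\gamma_{\rm TV}(K)\ge1$ for every $K$. ∎

## Appendix H: Proof of Proposition 1

**Statement 1.** Let $\Phi$ be the closed-loop expanded operator. The true rate is $\rho(\Phi)$, which bounds both gains from below.

For the upper bound, add a small positive multiple of $X\mapsto\operatorname{tr}(X)I$ to $\Phi$. This does not decrease the gains and changes $\rho=\rho(\Phi)$ arbitrarily little. The Perron eigenvectors $X$ of $\Phi$ and $P$ of $\Phi^*$ are now positive definite. Diagonalize $X^{1/2}PX^{1/2}=V\omega V^\top$ and put $T=X^{1/2}V\omega^{-s/2}$. In the coordinates $T^{-1}x$,
$$\Phi(\omega^s)=\rho\,\omega^s,\qquad\Phi^*(\omega^{1-s})=\rho\,\omega^{1-s}.$$
At $(\omega,\omega)$, the function $f_p$ therefore has value $\rho\operatorname{tr}\omega$ and gradient $(\rho sI,\rho(1-s)I)$. Concavity gives $f_p\le\rho(s\operatorname{tr}\sigma+(1-s)\operatorname{tr}\tau)$ everywhere. With $H=TT^\top$, the matrix $H^{-1/2}T$ is orthogonal, so $g_p(H,KH)\le\rho$.

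**Statement 2.** We have $\|C_1XC_1^\top\|_p\le\|C_1\|_\infty^2\|X\|_p$. Equality holds when $X$ projects onto a top right singular vector.

**Statement 3.** Suppose that solutions exist along a sequence $c\to\infty$. By homogeneity, normalize $\|H\|_\infty=1$. The diagonal blocks of the QMI are then bounded. Hence so is the off-diagonal block, and therefore so is $AH$.

Any limit point of $H$ thus has the form $(1,1)^\top(y_1,y_2)$ with $y\ne0$. In unweighted half vectorization, its expanded operator has the matrix
$$(1,1,1)^\top\,(y_1^2,\ 2y_1y_2,\ y_2^2).$$
The symmetric part of this matrix must be positive semidefinite, so its two factors must be parallel. This forces $y_1^2=2y_1y_2=y_2^2$, and hence $y=0$, a contradiction. ∎

## References

[1] Y. Ito and K. Fujimoto, "Second moment polytopic systems: Generalization of uncertain stochastic linear dynamics," arXiv:2207.05922, 2022.

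[2] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[3] M. C. de Oliveira, J. Bernussou, and J. C. Geromel, "A new discrete-time robust stability condition," *Systems Control Lett.*, vol. 37, 1999.

[4] W. L. De Koning, "Infinite horizon optimal control of linear discrete time systems with stochastic parameters," *Automatica*, vol. 18, 1982.

[5] Y. Hosoe, T. Hagiwara, and D. Peaucelle, "Robust stability analysis and state feedback synthesis for discrete-time systems characterized by random polytopes," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[6] P. Coppens and P. Patrinos, "Provably stable learning control of linear dynamics with multiplicative noise," arXiv:2207.06062, 2022.

[7] K. Moussa, D. Peaucelle, Y. Hosoe, and M. Fiacchini, "Linear stochastic systems with i.i.d. uncertainties: Exact covariance characterization, stability analysis and state-feedback design," arXiv:2608.07028, 2026.

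[8] E. H. Lieb, "Convex trace functions and the Wigner–Yanase–Dyson conjecture," *Adv. Math.*, vol. 11, 1973.

[9] G. Pisier, "The operator Hilbert space OH, complex interpolation and tensor norms," *Mem. Amer. Math. Soc.*, vol. 122, 1996.

[10] O. M. Shalit and E. Shamovich, "A spectral radius for matrices over an operator space," arXiv:2501.01325, 2025.

[11] M. ShahverdiKondori and S. O. Chan, "Computing mixed Schatten norm of completely positive maps," arXiv:2209.07504, 2022.

[12] W. Pusz and S. L. Woronowicz, "Functional calculus for sesquilinear forms and the purification map," *Rep. Math. Phys.*, vol. 8, 1975.

[13] M. Junge, "Embedding of the operator space OH and the logarithmic 'little Grothendieck inequality'," *Invent. Math.*, vol. 161, 2005.

[14] Q. Xu, "Embedding of $C_q$ and $R_q$ into noncommutative $L_p$-spaces, $1\le p<q\le2$," *Math. Ann.*, vol. 335, 2006.

[15] H. Fawzi, J. Saunderson, and P. A. Parrilo, "Semidefinite approximations of the matrix logarithm," *Found. Comput. Math.*, vol. 19, 2019.

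[16] T. Ando, "Structure of operators with numerical radius one," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[17] G. Aubrun and I. Nechita, "Catalytic majorization and $\ell_p$ norms," *Comm. Math. Phys.*, vol. 278, 2008.

[18] M. Einsiedler, R. Mouat, and S. Tuncel, "When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?" *Monatsh. Math.*, vol. 140, 2003.

[19] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[20] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
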